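# What Reflective Universal Inductors Learn: a complete classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflective universal inductor (RUI) of Meulemans et al. is a Bayesian mixture over programs that may consult the mixture's own predictions. It was proposed as an alternative to reflective oracles that stays closer to Solomonoff induction. We ask which individual sequences an RUI learns to predict. Solomonoff induction learns the computable sequences. We prove that, for every admissible prior, the possible answers for an RUI are exactly the countable Scott ideals containing the halting problem. In particular, no RUI is limit computable, although reflective oracles can be. Computing an RUI takes precisely a PA degree relative to the halting problem. The lower bound survives small constant errors in the self-consistency condition, and it extends to every nearly optimal agent that plans with an RUI. We also show that the prior does not determine the inductor. Each prior has continuum many RUIs, and a single constant such that every measure, computable or not, is dominated with that constant by one of them.

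## 1 Introduction

An agent that shares its world with copies of itself needs a predictor whose hypotheses can use that same predictor. Solomonoff induction does not have this property, because its predictions are harder to compute than its hypotheses. Reflective oracles close the gap (Fallenstein et al., 2015), and they can be chosen to be limit computable (Leike et al., 2016; Wyeth et al., 2025). The resulting agents therefore have anytime algorithms, which Wyeth and Hutter (2025) regard as the main attraction of the approach.

A reflective oracle may assign the probability of a non-halting computation to either output. Meulemans et al. (2025) point out that this lets arbitrary choices enter the mixture. As part of their theory of embedded agency, they introduce the *reflective universal inductor* (RUI), which discards non-halting probability, as Solomonoff induction does. They prove that an RUI exists for every prior and leave its uniqueness open (their Remark 5.17). Their Problem 5.1 also asks that hypotheses be no more incomputable than necessary.

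The RUI is obtained from a fixed-point theorem, so its construction says little about what it knows. We ask the following question.

> *Which individual sequences does a reflective universal inductor learn to predict?*

The answer does not depend on the prior. Every RUI learns the halting sequence. The sequences it learns form a *Scott ideal*: a family closed under computation and under finding paths through infinite binary trees. There is no other constraint apart from countability.

The closest earlier work concerns the neutral measures of Levin (1976), under which every sequence is random. Building on the continuous degrees of Miller (2004), Day and Miller (2013) showed that the possible sets of atoms of a neutral measure are the countable Scott ideals. Their theorem is the model for ours, but neither direction transfers. A neutral measure only has to satisfy a family of inequalities, and its tests may inspect it without limit. An RUI solves an exact equation with a prescribed prior, and its programs must bound their oracle calls in advance. Neutral measures also need not compute the halting problem.

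Two other results are nearby. Leike and Hutter (2018) classified the computability of Solomonoff induction and AIXI, and showed that ε-optimal versions of AIXI are limit computable. We show that this relaxation does not help agents based on an RUI. Kusum (2026) constructed a reflective-oracle predictor whose hypotheses are exactly those computable from its predictions. Theorem 3.4 has a similar flavor, but concerns every RUI. To our knowledge, the computational strength of RUIs has not been determined before.

> **Box 1.1: Summary of contributions.** Fix any lower semicomputable universal prior.
>
> 1. **Classification.** The families of sequences learned by its RUIs are exactly the countable Scott ideals containing the halting sequence (Theorem 4.2).
> 2. **The prior does not fix the inductive bias.** One constant suffices for every measure to be dominated by one of its RUIs (Theorem 4.3). There are continuum many RUIs, and the sequences they all learn are the limit computable ones (Corollary 4.4).
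> 3. **No anytime algorithm.** An oracle computes an RUI if and only if it is PA over the halting problem (Theorem 5.1). The lower bound also holds for sufficiently accurate approximate RUIs and for nearly optimal agents (Theorem 5.2).

## 2 Background

### 2.1 Mathematical preliminaries

Let $\mathcal B=\{0,1\}$. We write $\mathcal B^*$ for the finite strings, $\Lambda$ for the empty string, and $\mathcal B^\infty$ for the infinite sequences. The interleaving of two sequences is $x\oplus y$. The halting sequence $\emptyset'$ has $n$-th bit 1 if and only if the $n$-th program halts. A sequence or real-valued function is limit computable if and only if it is computable from $\emptyset'$.

A *semimeasure* is a function $\rho:\mathcal B^*\to[0,1]$ with $\rho(h)\ge\rho(h0)+\rho(h1)$. Its conditionals are $\rho(b\mid h)=\rho(hb)/\rho(h)$. We specify a *measure* $\mu$ by conditional probabilities at all strings. If $\rho\ge c\mu$ for a constant $c>0$, then $\rho$ *dominates* $\mu$. In that case the chain rule gives the bound of Solomonoff (1978):

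$$\sum_{t\ge1}\mathbb E_\mu\,\mathrm{KL}\big(\mu(\cdot\mid x_{<t})\,\big\|\,\rho(\cdot\mid x_{<t})\big)\le\ln(1/c).\tag{1}$$

Every term is nonnegative. The same bound holds for other finite alphabets.

### 2.2 Reflective universal inductors

We follow Section 5.1 of Meulemans et al. (2025). A *query* is a triple $\langle b,p,h\rangle$ with $b\in\mathcal B$, $p\in\mathbb Q\cap[0,1]$ and $h\in\mathcal B^*$. A *probabilistic oracle* $\tau$ assigns to each query the probability of the answer 1. Different calls are answered independently.

**Definition 2.1 (Restricted machines).** A *restricted machine* (an rAPOM in the terminology of Meulemans et al.) is an oracle machine with random bits that works in stages. In each stage it computes a number $N$ without using the oracle, continues with at most $N$ oracle calls, and prints one bit. It keeps its memory between stages, and a stage may fail to terminate. We write $\lambda^\tau_M(h)$ for the probability that the output of $M$ begins with $h$.

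A *prior* is a lower semicomputable assignment of weights $w_M>0$ to the restricted machines, with sum at most 1. Solomonoff priors are examples. We fix a prior $w$ and put

$$\rho_\tau=\sum_M w_M\lambda^\tau_M .$$

This semimeasure is positive on every string.

**Definition 2.2 (Exact and approximate RUIs).** The oracle $\tau$ is an *RUI oracle*, and $\rho_\tau$ is an *RUI*, if

$$\rho_\tau(b\mid h)>p\Rightarrow\tau\langle b,p,h\rangle=1,\qquad \rho_\tau(b\mid h)<p\Rightarrow\tau\langle b,p,h\rangle=0 .$$

We call $\tau$ an *$\varepsilon$-RUI oracle* if

$$\rho_\tau(b\mid h)>p+\varepsilon\Rightarrow\tau\langle b,p,h\rangle\ge\tfrac23,\qquad \rho_\tau(b\mid h)<p-\varepsilon\Rightarrow\tau\langle b,p,h\rangle\le\tfrac13 .$$

The set $\mathcal R$ of RUI oracles is nonempty (Meulemans et al., 2025, Theorem 5.16). The approximate notion is introduced here. It allows both imprecision and noise, and it includes every exact RUI oracle.

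**Definition 2.3 (Learning).** The mixture $\rho_\tau$ *learns* $x\in\mathcal B^\infty$ if $\inf_n\rho_\tau(x_{1:n})>0$, that is, if its total logarithmic loss on $x$ is finite. We write $\mathcal L(\tau)$ for the set of learned sequences, and also say that $\tau$ learns them.

### 2.3 Computability in the Hilbert cube

A probabilistic oracle is a point of the Hilbert cube $\mathcal H=[0,1]^{\mathbb N}$. A *name* of $\tau$ is a function that supplies each coordinate to any requested precision. A sequence $X$ *computes* $\tau$ if it computes some name. A sequence is *computable from* $\tau$ if one program computes it from every name.

A subset of $\mathcal B^\infty$, $\mathcal H$ or their product is $\Pi^0_1(Z)$ if its complement is a union of basic open sets enumerable from $Z$. By effective compactness, $Z$ can semi-decide whether such a set is empty, uniformly in its index. Projections of such sets are again $\Pi^0_1(Z)$.

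**Definition 2.4 (PA degrees and Scott ideals).** A sequence $X$ is *PA over* $Z$ if it computes a member of every nonempty $\Pi^0_1(Z)$ subset of $\mathcal B^\infty$. A *Scott ideal* is a nonempty family of sequences that is closed under $\oplus$, is closed downward under Turing reducibility, and contains a sequence PA over each of its members.

We use the following standard facts. If $X$ is PA over $Z$, then $X$ computes $Z$ and $Z$ does not compute $X$. Coding coordinates by binary expansions shows that $X$ also computes a member of every nonempty $\Pi^0_1(Z)$ subset of $\mathcal H$. The jump $Z'$ is PA over $Z$. If $Z$ does not compute $x$, then some sequence PA over $Z$ does not compute $x$ either (Jockusch and Soare, 1972).

**Theorem 2.5 (Miller, 2004).** *Let $\tau\in\mathcal H$, and suppose that no sequence computable from $\tau$ computes $\tau$. Then the sequences computable from $\tau$ form a Scott ideal.*

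In Miller's terminology, the hypothesis says that $\tau$ has non-total continuous degree. We also need an effective form of the continuity property behind the existence proof for RUIs.

**Lemma 2.6 (Effective continuity).** *The value $\rho_\tau(h)$ is continuous in $\tau$, and uniformly computable from $h$, $\emptyset'$ and a name of $\tau$. The set $\mathcal R$ is $\Pi^0_1(\emptyset')$.*

*Proof.* See Appendix A.1. ∎

## 3 What every inductor learns

This section establishes the constraints on $\mathcal L(\tau)$. We first show that an inductor learns everything computable from its oracle. We then show that this includes the halting sequence. Both results hold for approximate oracles.

### 3.1 Self-prediction speeds up computation

A computation from $\tau$ may need a number of calls that cannot be bounded in advance. A restricted machine cannot simply run it before printing its next bit. The first task is to overcome this obstacle.

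**Definition 3.1.** Let $\psi$ be a partial function from $\mathbb N$ to $\mathcal B$. A probabilistic oracle machine, with no restriction on calls, *decides $\psi$ with $\tau$* if it outputs $\psi(e)$ with probability at least $2/3$ on every input $e\in\operatorname{dom}\psi$. A machine is *clocked* if it outputs a bit within a time bound computable from its input, for all random bits and oracle answers.

A machine can build a name of $\tau$ on demand, by estimating coordinates from repeated calls and storing the results. If its $j$-th estimate fails with probability at most $2^{-j}/3$, then all estimates are correct with probability at least $2/3$. Therefore:

$$\text{if $Z$ is computable from $\tau$, every partial $Z$-computable $\psi$ is decided with $\tau$ by some machine.}\tag{2}$$

**Lemma 3.2 (Speed-up).** *Let $\tau$ be a $\frac14$-RUI oracle. If some machine decides $\psi$ with $\tau$, then some clocked machine does.*

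*Proof.* See Appendix A.2. ∎

The proof uses a machine that reports on each question infinitely often. At each report it tries the slow computation for a bounded time. If the computation does not finish, it asks the oracle what its next report will be and repeats that. By (1), the oracle's errors about this machine are summable. The eventual answer therefore travels backward to an early report, however late the computation finishes.

To turn decisions into predictions, we code measures as sequences. A *table* for $\mu$ is a sequence that lists, in a fixed computable layout, a number $a_h\in[0,1]$ for each $n\ge1$ and $h\in\mathcal B^{n-1}$. We require that $a_h$ is a multiple of $2^{-n-3}$ and that

$$a_h\ge(1-2^{-n-1})\,\mu(1\mid h),\qquad 1-a_h\ge(1-2^{-n-1})\,\mu(0\mid h).$$

These inequalities define an interval of length $2^{-n-1}$. Hence every measure has a table, and any sequence computing its conditionals computes one.

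**Lemma 3.3.** *For every clocked machine $C$ there is a restricted machine $M_C$ with the following property. Whenever $C$ decides a table for $\mu$ with an oracle $\tau$, we have $\lambda^\tau_{M_C}\ge\mu/4$.*

*Proof.* Having printed $h\in\mathcal B^{n-1}$, the machine reads $a_h$ by majority votes over runs of $C$, with total error probability at most $2^{-n-1}$. It prints 1 with the probability it has read, capped at 1. The number of calls is bounded in advance because $C$ is clocked. Each bit $b$ is printed with probability at least $(1-2^{-n-1})^2\mu(b\mid h)$, and $\prod_{n\ge1}(1-2^{-n-1})\ge\frac12$. ∎

**Theorem 3.4 (Learning equals computing).** *Let $\tau$ be a $\frac14$-RUI oracle. For $x\in\mathcal B^\infty$, the following are equivalent:*

- *(a) $\rho_\tau$ learns $x$;*
- *(b) $\rho_\tau(x_n\mid x_{<n})>3/4$ for all large $n$;*
- *(c) some machine decides $x$ with $\tau$;*
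- *(d) $x$ is computable from $\tau$.*

*Moreover, $\mathcal L(\tau)$ is a countable Scott ideal.*

*Proof.* See Appendix A.3. ∎

In particular, defining learning by $\rho_\tau(x_n\mid x_{<n})\to1$ would give the same family.

### 3.2 The halting sequence

Since an RUI discards non-halting probability, its predictions show where machines stop printing. The contribution of any one machine is mixed with all the others. Nevertheless, constant precision suffices to recover the halting sequence.

**Theorem 3.5.** *For every prior $w$ there is a rational $\varepsilon_w\in(0,\frac18]$ such that every $\varepsilon_w$-RUI oracle learns $\emptyset'$.*

*Proof.* See Appendix A.4. ∎

**Corollary 3.6.** *If $\tau$ is an $\varepsilon_w$-RUI oracle and $Z\in\mathcal L(\tau)$, then $\rho_\tau$ dominates every semimeasure that is lower semicomputable from $Z$. In particular, it dominates Solomonoff's mixture with a halting oracle.*

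*Proof.* Let $\nu$ be such a semimeasure. The families of conditionals whose measure satisfies $\mu\ge\nu$ form a $\Pi^0_1(Z)$ subset of a Hilbert cube. It is nonempty, as we see by normalizing $\nu$. Since $\mathcal L(\tau)$ is a Scott ideal, it contains a table for one such $\mu$. Theorem 3.4 and Lemmas 3.2 and 3.3 show that $\rho_\tau$ dominates $\mu$. ∎

## 4 What the prior leaves open

We now show that Section 3 found all the constraints, even for exact RUIs with a fixed prior. The main step is to write arbitrary information into a fixed point. Its proof combines the speed-up lemma with the argument by which Kripke (1962) constructed flexible predicates in arithmetic.

**Lemma 4.1 (Coding).** *Let $P\subseteq\mathcal R$ be a $\Pi^0_1(Z)$ set with a member that learns $Z$. There is a clocked machine $C$ such that, for every $A\in\mathcal B^\infty$,*

$$P[A]=\{\tau\in P: C\text{ decides }A\text{ with }\tau\}$$

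*is a nonempty $\Pi^0_1(Z\oplus A)$ set.*

*Proof.* See Appendix A.5. ∎

**Theorem 4.2 (Classification).** *Let $w$ be any prior. A family $\mathcal I\subseteq\mathcal B^\infty$ equals $\mathcal L(\tau)$ for some RUI oracle $\tau$ if and only if $\mathcal I$ is a countable Scott ideal containing $\emptyset'$.*

*Proof.* Necessity is given by Theorems 3.4 and 3.5. For sufficiency, see Appendix A.6. ∎

For example, every prior has an RUI that learns exactly the arithmetical sequences. The cost of learning a coded object does not even depend on the object.

**Theorem 4.3 (Arbitrary inductive bias).** *For every prior $w$ there is $c_w>0$ such that, for every measure $\mu$ on $\mathcal B^\infty$, some RUI for $w$ satisfies $\rho_\tau\ge c_w\mu$.*

*Proof.* By Lemma 2.6 and Theorem 3.5, Lemma 4.1 applies to $P=\mathcal R$ and $Z=\emptyset'$. Let $C$ be the resulting machine and put $c_w=w_{M_C}/4$. Given $\mu$, take a table $A$ for it and any $\tau\in\mathcal R[A]$. Lemma 3.3 gives the claim. ∎

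**Corollary 4.4 (Non-uniqueness).** *Fix any prior.*

- *(a) There are continuum many distinct RUIs.*
- *(b) For each RUI $\rho_\tau$ there are an RUI $\rho_\sigma$ and a sequence $x$ such that $\rho_\tau(x_n\mid x_{<n})\le\frac12$ and $\rho_\sigma(x_{1:n})\ge c_w$ for all $n$.*
- *(c) A sequence is learned by every RUI if and only if it is limit computable.*

*Proof.* Theorem 4.3, applied to point masses, shows that every sequence is learned by some RUI. Each RUI learns only countably many, which gives (a). For (b), let $x_n$ be a least likely bit under $\rho_\tau(\cdot\mid x_{<n})$ and apply Theorem 4.3.

For (c), every RUI learns all sequences computable from $\emptyset'$. If $x$ is not one of them, choose $X$ that is PA over $\emptyset'$ and does not compute $x$. By Lemma 2.6, $X$ computes some $\tau\in\mathcal R$. By Theorem 3.4, $x\notin\mathcal L(\tau)$. ∎

## 5 Computability of inductors and agents

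Anything that reproduces an inductor's predictions can compute the sequences it learns. The preceding sections therefore determine how hard RUIs are to compute.

### 5.1 Inductors

**Theorem 5.1 (Exact complexity).** *For every prior $w$ and every $X\in\mathcal B^\infty$, the following are equivalent:*

- *(a) $X$ is PA over $\emptyset'$;*
- *(b) $X$ computes some RUI oracle $\tau$ together with $\rho_\tau$;*
- *(c) $X$ computes some $\varepsilon_w$-RUI oracle;*
- *(d) for some $\varepsilon_w$-RUI oracle $\tau$, $X$ computes a function $g:\mathcal B^*\to\mathbb Q$ with $|g(h)-\rho_\tau(1\mid h)|\le0.49$ for all $h$.*

*In particular, no RUI and no RUI oracle is limit computable, while some are computable from $\emptyset''$.*

*Proof.* Lemma 2.6 gives (a)⇒(b), and (b) implies both (c) and (d). Under (c), $X$ computes every member of $\mathcal L(\tau)$ by Theorem 3.4. The same holds under (d). Indeed, if $x$ is learned, then $\rho_\tau(1\mid x_{<n})-x_n\to0$, so $x_n=\mathbf 1[g(x_{<n})>\frac12]$ for all large $n$. In both cases (a) follows, because $\mathcal L(\tau)$ contains a sequence PA over $\emptyset'$. ∎

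### 5.2 Embedded AIXI agents

Fix finite sets $\mathcal A$ of actions and $\mathcal E$ of percepts, with complete prefix-free encodings, and a discount $\gamma\in[0,1)$. Each percept $e$ has a reward $r(e)\in[0,1]$. We assume that there are at least two actions, and that the rewards 0 and 1 both occur. Reading strings as histories, Meulemans et al. (2025, Sections 3.4 and 4.4) use the values

$$Q^k_\rho(h,a)=\sum_e\rho(e\mid ha)\big[(1-\gamma)r(e)+\gamma W^{k-1}_\rho(hae)\big]\qquad(k\ge1).$$

Here $W^k_\rho(h)=\max_aQ^k_\rho(h,a)$ for $k\ge1$, and $W^0_\rho(h)=\sum_a\rho(a\mid h)Q^1_\rho(h,a)$ is the value of the self-model. All values lie in $[0,1]$. We allow $k=\infty$ for optimal planning.

A policy $\pi$ is a *$(k_t,\delta_t)$-planner* for $\rho$ if, at every history of $t-1$ turns, it is supported on actions whose $Q^{k_t}_\rho$-value is within $\delta_t$ of the maximum. The equilibrium theorem of Meulemans et al. for RUI agents uses such planners with $\delta_t\to0$.

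**Theorem 5.2 (No limit computable agent).** *Let $\tau$ be an $\varepsilon_w$-RUI oracle. Let $\pi$ be a $(k_t,\delta_t)$-planner for $\rho_\tau$, with arbitrary horizons and $\limsup_t\delta_t<1-\gamma$. Every sequence that computes the action probabilities of $\pi$ is PA over $\emptyset'$.*

*Proof.* See Appendix A.7. ∎

This also excludes randomized anytime algorithms. If an algorithm's tentative output stabilizes almost surely, the distribution of its final output is limit computable.

### 5.3 The role of the tolerance

The tolerance $\varepsilon_w$ in the self-consistency condition must depend on the prior.

**Proposition 5.3.** *For every $\varepsilon>0$ there is a computable prior that has a limit computable $\varepsilon$-RUI oracle.*

*Proof.* See Appendix A.8. ∎

## 6 Discussion

### 6.1 Reflective universal inductors and reflective oracles

Discarding non-halting probability was meant to remove an arbitrary influence on the mixture. Theorem 4.3 shows that the choice of fixed point brings such an influence back. Under a fixed Solomonoff prior, even an algorithmically random sequence costs some RUI at most $\log_2(1/c_w)$ bits. Corollary 4.4 shows that sharing a prior does not make two RUIs agree, even asymptotically on a sequence that one of them learns.

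Discarding that probability also has a computational cost. It exposes the halting problem, and self-reference then forces the inductor strictly above it. These results leave the convergence theorems of Meulemans et al. intact. By the computability criterion of their Problem 5.1, however, reflective oracles are strictly preferable.

### 6.2 Limitations and future work

Theorem 3.5 uses the unnormalized predictions that define the RUI. We have not settled whether an oracle reporting normalized predictions can be limit computable. Theorem 5.2 concerns a policy on all histories, and it does not exclude computable behavior in a particular environment. Finally, we have not determined which equilibrium guarantees survive when agents with different RUIs meet in a computable game.

## References

- G. J. Chaitin. Information-theoretic characterizations of recursive infinite strings. *Theoretical Computer Science* 2:45–48, 1976.
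- A. R. Day and J. S. Miller. Randomness for non-computable measures. *Transactions of the AMS* 365:3575–3591, 2013.
- B. Fallenstein, J. Taylor and P. F. Christiano. Reflective oracles: A foundation for classical game theory. arXiv:1508.04145, 2015.
- C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the AMS* 173:33–56, 1972.
- S. A. Kripke. "Flexible" predicates of formal number theory. *Proceedings of the AMS* 13:647–650, 1962.
- M. Kummer. A proof of Beigel's cardinality conjecture. *Journal of Symbolic Logic* 57:677–681, 1992.
- D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.
- J. Leike and M. Hutter. On the computability of Solomonoff induction and AIXI. *Theoretical Computer Science* 716:28–49, 2018.
- J. Leike, J. Taylor and B. Fallenstein. A formal solution to the grain of truth problem. *UAI*, 427–436, 2016.
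- L. A. Levin. Uniform tests of randomness. *Soviet Mathematics Doklady* 17:337–340, 1976.
- A. Meulemans, R. Nasser, et al. Embedded Universal Predictive Intelligence: a coherent framework for multi-agent learning. arXiv:2511.22226, 2025.
- J. S. Miller. Degrees of unsolvability of continuous functions. *Journal of Symbolic Logic* 69:555–584, 2004.
- R. J. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory* 24:422–432, 1978.
- C. Wyeth and M. Hutter. Formalizing embeddedness failures in universal artificial intelligence. arXiv:2505.17882, 2025.
- C. Wyeth, M. Hutter, J. Leike and J. Taylor. Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245, 2025.

## A Proofs

### A.1 Proof of Lemma 2.6

Enumerate the restricted machines as $M_1,M_2,\dots$. Let $w_{i,s}\ge0$ be computable rational approximations increasing to their weights, and put

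$$\rho_{\tau,s}(h)=\sum_{i\le s}w_{i,s}\,\mathbb P[M_i\text{ with }\tau\text{ prints the prefix }h\text{ within }s\text{ steps}].$$

This is a rational polynomial in finitely many coordinates of $\tau$, computable from $h$ and $s$. It increases to $\rho_\tau(h)$.

The convergence is uniform in $\tau$. To see this, fix $M$, $h$ and the random tape. Consider the binary tree of oracle answers that $M$ can receive during its first $|h|$ stages. Each stage makes finitely many calls, so the tree has no infinite branch and is therefore finite. Let $T$ be the longest time taken to print $h$ on any branch that prints it, or 0 if none does. Then $T$ is finite and depends only on the random tape. For every $\tau$, the probability of completing $h$ after step $s$ is at most $\mathbb P[T>s]$, which tends to 0. Summability of the weights gives uniform convergence of the mixture.

The maximum of a rational polynomial over a cube is a computable real. For rational $\delta>0$, the statement

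$$\max_\tau\big(\rho_{\tau,t}(h)-\rho_{\tau,s}(h)\big)\le\delta\quad\text{for all }t\ge s$$

is therefore decidable from $\emptyset'$. It holds for some $s$, and that $s$ gives a uniform $\delta$-approximation.

Finally, $\tau\notin\mathcal R$ if and only if some query satisfies one of the following:

- $\rho_\tau(hb)>p\rho_\tau(h)$ and $\tau\langle b,p,h\rangle<1$;
- $\rho_\tau(hb)<p\rho_\tau(h)$ and $\tau\langle b,p,h\rangle>0$.

These open conditions are enumerable from $\emptyset'$. ∎

### A.2 Proof of Lemma 3.2

Write $\rho=\rho_\tau$, and let $N$ decide $\psi$ with $\tau$.

**Two subroutines.** The *guess* $G_n(u)$ asks the query $\langle1,\frac12,u\rangle$ a total of $18n+1$ times and returns the majority. If $\rho(b\mid u)>\frac34$, each answer equals $b$ with probability at least $\frac23$. Hoeffding's inequality gives

$$\rho(b\mid u)>\tfrac34\quad\Longrightarrow\quad\mathbb P[G_n(u)\ne b]\le2^{-n}.\tag{3}$$

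The *attempt* $D_n(e)$ runs $18n+1$ independent copies of $N(e)$ for $n$ steps each. It returns a bit if more than half of the copies output that bit, and returns "?" otherwise. Let $e\in\operatorname{dom}\psi$. The attempt returns the wrong bit with probability at most $2^{-n}$. Also $\mathbb P[D_n(e)=\,?]\to0$, because for large $n$ each copy gives the right answer in time with probability above $0.6$.

**A machine that reports on $\psi$.** Fix a computable sequence $e(1),e(2),\dots$ in which every input occurs infinitely often. Let $n^+$ be the least $m>n$ with $e(m)=e(n)$.

The output is divided into blocks. Block $n$ consists of $n$ bits coding a threshold $\theta_n\in\{0,2^{-n},\dots,1-2^{-n}\}$, followed by a report $y_n\in\mathcal B$. Let $h_n$ denote the first $n-1$ blocks, and let $u_n=h_n\theta_n$.

To *imagine* blocks $n,\dots,m$ from $h_n$, do the following for $i=n,\dots,m$. Append a fresh uniform threshold of $i$ bits, then append the result of $G_i$ on the string built so far.

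A *trial* at $h_n$ runs $D_n(e(n))$ and returns its result if that is a bit. Otherwise it imagines blocks $n,\dots,n^+$ from $h_n$ and returns the last imagined report. Let $v(h_n)$ be the probability that a trial returns 1.

In block $n$, the machine $S$ prints a uniform threshold $\theta_n$. It then runs $4^n$ independent trials at $h_n$, computes their mean $\hat v$, and prints

$$y_n=\mathbf 1[\hat v>\theta_n].$$

Imagining involves only coin flips and oracle calls, so this definition is not recursive. The running time of each block has a computable bound. Thus $S$ is a restricted machine, and its output distribution is a measure.

**The reports are predictable.** For $z\in[0,1]$ we have $z\le\mathbb P[\theta_n<z]\le z+2^{-n}$. Given $h_n$, the mean $\hat v$ is independent of $\theta_n$ and has expectation $v(h_n)$. Hence

$$\big|\mathbb P[y_n=1\mid h_n]-v(h_n)\big|\le2^{-n}.\tag{4}$$

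The report differs from $\mathbf 1[v(h_n)>\theta_n]$ only if $\theta_n$ lies between $\hat v$ and $v(h_n)$. This has probability at most $\mathbb E|\hat v-v(h_n)|+2^{-n}\le2^{1-n}$. So $y_n$ equals a fixed function of $u_n$ except with probability $2^{1-n}$. By Fano's inequality, the conditional entropies $H(y_n\mid u_n)$ are summable.

Keeping only the report positions in (1), we obtain

$$\sum_n\mathbb E[-\ln\rho(y_n\mid u_n)]\le\ln(1/w_S)+\sum_nH(y_n\mid u_n)<\infty .$$

By Markov's inequality, $\sum_n\mathbb P[\rho(y_n\mid u_n)\le\frac34]<\infty$.

Alongside the real run of $S$, draw guesses $g_n=G_n(u_n)$ using fresh oracle calls. By (3), $\sum_n\mathbb P[g_n\ne y_n]<\infty$. Taking $n_0$ large and averaging over $h_{n_0}$, we find a value $h^*$ of $h_{n_0}$, of positive probability, such that

$$\sum_{n\ge n_0}(\alpha_n+2^{-n})\le\tfrac19,\qquad\text{where }\alpha_n=\mathbb P[g_n\ne y_n\mid h^*].\tag{5}$$

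**The answer travels backward.** Condition on $h^*$ from now on. Blocks imagined from $h_n$ can be coupled with the real blocks. Use the real thresholds and the guesses $g_i$ until the first $i$ with $g_i\ne y_i$, and continue independently afterwards. Under this coupling, the imagined and real blocks $n,\dots,m$ differ with probability at most $\sum_{i=n}^m\alpha_i$.

Fix $e\in\operatorname{dom}\psi$. For $n\ge n_0$ with $e(n)=e$, let $f_n=\mathbb P[y_n\ne\psi(e)\mid h^*]$. By (4), $f_n$ exceeds the probability of a wrong trial by at most $2^{-n}$. A trial is wrong only if the attempt returns the wrong bit, or if it returns "?" and the imagined report is wrong. This gives two bounds:

$$f_n\le2^{1-n}+\mathbb P[D_n(e)=\,?],\qquad f_n\le2^{1-n}+f_{n^+}+\sum_{i=n}^{n^+}\alpha_i .$$

The first shows that $f_n\to0$. Iterate the second along $n,n^+,(n^+)^+,\dots$. Each $\alpha_i$ occurs at most twice, so (5) gives $f_n\le\frac29$.

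**The clocked machine.** Hard-code $h^*$. On input $e$, find the first $n\ge n_0$ with $e(n)=e$. Imagine blocks $n_0,\dots,n$ from $h^*$ and output the last report. This machine is clocked. For $e\in\operatorname{dom}\psi$, its error probability is at most $f_n+\sum_{i\ge n_0}\alpha_i\le\frac13$. ∎

### A.3 Proof of Theorem 3.4

**(a)⇒(b).** The numbers $\rho_\tau(x_{1:n})$ decrease to a positive limit, so their consecutive ratios tend to 1.

**(b)⇒(c).** Hard-code a prefix beyond which (b) holds. Extend it one bit at a time, using $G_{i+2}$ from Appendix A.2 for bit $i$. By (3), the probability of ever making an error is at most $\frac14$.

**(c)⇒(d).** From any name of $\tau$, the machine's two output probabilities can be approximated from below. Wait until one of them exceeds $\frac12$.

**(d)⇒(a).** The sequence $x$ computes a table for the point mass at $x$. By (2) and Lemma 3.2, a clocked machine $C$ decides this table. Lemma 3.3 gives $\rho_\tau(x_{1:n})\ge w_{M_C}/4$ for all $n$.

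**The Scott ideal.** Countability follows from (d). Suppose that some $Y$ computable from $\tau$ also computes $\tau$. Define a $Y$-computable sequence $x$ as follows. Given $x_{<n}$, use $Y$ to approximate $q=\tau\langle1,\frac12,x_{<n}\rangle$ until one of $q>\frac13$ or $q<\frac23$ is verified.

- If $q>\frac13$ is verified first, set $x_n=0$. In this case $\rho_\tau(1\mid x_{<n})\ge\frac14$.
- Otherwise set $x_n=1$. In this case $\rho_\tau(1\mid x_{<n})\le\frac34$.

In both cases $\rho_\tau(x_n\mid x_{<n})\le\frac34$. Thus $x$ satisfies (d) but not (b), a contradiction. No such $Y$ exists, and Theorem 2.5 applies. ∎

### A.4 Proof of Theorem 3.5

We first narrow the number of halting programs among the first $n$ to a list of bounded size, as in the setting of the cardinality theorem of Kummer (1992). We then apply the bounded-width tree argument of Chaitin (1976), in a form that works for every name of $\tau$.

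**A counting machine.** The machine $H$ first draws a restricted machine $M$ with probability $w_M$, and runs forever with the remaining probability. This needs no oracle calls, since $w$ is lower semicomputable. It simulates $M$ stage by stage, with the same call bounds, and copies the output up to and including the first 1. If that output is $0^n1$, it abandons $M$ and runs the first $n$ programs in parallel. It prints one 0 each time one of them halts.

This is a restricted machine. Put $c=w_H$, and choose a rational $\varepsilon_w=r$ with $0<r\le c/8$.

Let $\tau$ be an $r$-RUI oracle and write $\rho=\rho_\tau$. Let $N_n$ be the number of halting programs among the first $n$, and put $t_{n,j}=0^n10^j$. By construction,

$$\lambda_H^\tau(t_{n,j})=\rho(0^n1)\,\mathbf 1[j\le N_n].$$

Define $z_{n,j}=1-\rho(0\mid t_{n,j})$. For $t=t_{n,N_n}$, every machine contributes a nonnegative amount to $\rho(t)-\rho(t0)$, and $H$ contributes $c\rho(0^n1)\ge c\rho(t)$. Also,

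$$\prod_{j<N_n}(1-z_{n,j})=\rho(t)/\rho(0^n1)\ge c .$$

Therefore

$$z_{n,N_n}\ge c\ge8r,\qquad\sum_{j<N_n}z_{n,j}\le\ln(1/c).\tag{6}$$

**A bounded list.** For a given $n$, call $j$ *high* if $\tau\langle0,1-6r,t_{n,j}\rangle<\frac12$, and *low* if $\tau\langle0,1-2r,t_{n,j}\rangle>\frac12$. Definition 2.2 gives

$$z_{n,j}>7r\ \Rightarrow\ j\text{ is high}\ \Rightarrow\ z_{n,j}\ge5r,$$

$$z_{n,j}<r\ \Rightarrow\ j\text{ is low}\ \Rightarrow\ z_{n,j}\le3r .$$

Let $k=\lceil\ln(1/c)/r\rceil$. Call $j$ a *candidate* if it is high and at least $j-k$ of the positions $0,\dots,j-1$ are low. By (6), $N_n$ is a candidate. No position is both high and low, so every candidate is among the first $k+1$ positions that are not low. There are thus at most $k+1$ candidates. They can be enumerated from any name of $\tau$, and the set enumerated does not depend on the name.

Fix an enumeration of the halting programs, one at a time. For each candidate $j$, wait until $j$ of the first $n$ programs have appeared. If this happens, list the $n$-bit string that marks those $j$ programs. At most $k+1$ strings of length $n$ are listed, and $\emptyset'_{1:n}$ is one of them.

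**Recovering the sequence.** Let $T$ be the tree of strings all of whose nonempty prefixes are listed. One program enumerates $T$ from every name of $\tau$. Each level has at most $k+1$ strings, so $T$ has finitely many infinite paths. Fix a prefix $s$ of $\emptyset'$ that lies on no other infinite path.

Let $m$ be the largest size attained by infinitely many levels. Fix $\ell_0$ such that no level beyond $\ell_0$ is larger. Once $m$ strings have appeared on such a level, the level is known to be complete.

To compute $\emptyset'_{1:n}$, search for a level beyond $\max(n,|s|,\ell_0)$ with two properties: $m$ strings have appeared on it, and all of them that extend $s$ agree on their first $n$ bits. Output these bits. They are correct, because a prefix of $\emptyset'$ is among those strings. The search terminates, because König's lemma shows that, on all sufficiently deep levels, every extension of $s$ in $T$ also extends $\emptyset'_{1:n}$.

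The constants $r,k,s,m,\ell_0$ do not depend on the name. Hence $\emptyset'$ is computable from $\tau$, and Theorem 3.4 shows that it is learned. ∎

### A.5 Proof of Lemma 4.1

Let $(\Phi^Z_i)_i$ be the standard enumeration of the partial $Z$-computable functions with values in $\mathcal B$, and put $\psi(i,n)=\Phi^Z_i(n)$. Choose $\tau_0\in P$ that learns $Z$. By Theorem 3.4, (2) and Lemma 3.2, some clocked machine $B$ decides $\psi$ with $\tau_0$.

The output probabilities of $B$ are rational polynomials in the oracle, computable from the input. Therefore

$$P'=\{\tau\in P:B\text{ decides }\psi\text{ with }\tau\}$$

is $\Pi^0_1(Z)$. It contains $\tau_0$. For an index $i$ and a string $s$, define

$$P'_{i,s}=\{\tau\in P':\ \mathbb P[B^\tau(i,n)=s_n]\ge\tfrac23\text{ for all }n\le|s|\}.$$

Emptiness of these sets is semi-decidable from $Z$, uniformly in $i$ and $s$. By the recursion theorem, there is an index $i$ for the following $Z$-computation. On input $n$, search for a string $s$ with $P'_{i,s}=\emptyset$, in a manner independent of $n$. If $s$ is the first string found and $n\le|s|$, output $s_n$.

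Suppose the search finds $s$. Then $\psi(i,n)=s_n$ for all $n\le|s|$, so the definition of $P'$ gives $P'_{i,s}=P'\ne\emptyset$. This is a contradiction. Hence $P'_{i,s}$ is nonempty for every $s$.

Put $C(n)=B(i,n)$. For any $A$, the sets $P'_{i,A_{1:n}}$ are nested, compact and nonempty. Their intersection is nonempty and lies in $P[A]$. Finally, $P[A]$ is $\Pi^0_1(Z\oplus A)$ because $C$ is clocked. ∎

### A.6 Proof of Theorem 4.2

Let $\mathcal I$ be a countable Scott ideal containing $\emptyset'$. Call $(P,Z)$ a *condition* if:

- $Z\in\mathcal I$, and $Z$ computes $\emptyset'$;
- $P$ is a nonempty $\Pi^0_1(Z)$ subset of $\mathcal R$;
- every member of $P$ learns $Z$.

By Lemma 2.6 and Theorem 3.5, $(\mathcal R,\emptyset')$ is a condition. We refine conditions in two ways. Both use the fact that each $\mathcal L(\tau)$ is closed under $\oplus$.

**Adding a sequence $A\in\mathcal I$.** Let $\hat A$ be an $A$-computable table for the point mass at $A$. By Lemma 4.1, $P[\hat A]$ is a nonempty $\Pi^0_1(Z\oplus A)$ set. By Lemma 3.3, all its members learn $A$. Thus $(P[\hat A],Z\oplus A)$ is a condition.

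**Treating a pair $(s,q)$,** where $s$ is a string and $q>0$ is rational. Consider

$$E=\{y\in\mathcal B^\infty:\ y\text{ extends }s,\text{ and some }\tau\in P\text{ has }\rho_\tau(y_{1:n})\ge q\text{ for all }n\}.$$

By Lemma 2.6, $E$ is the projection of a $\Pi^0_1(Z)$ set, so it is $\Pi^0_1(Z)$. If $E$ is empty, keep the condition. Otherwise choose $y\in E\cap\mathcal I$, which is possible because $\mathcal I$ is a Scott ideal. Pass to the condition

$$\big(\{\tau\in P:\rho_\tau(y_{1:n})\ge q\text{ for all }n\},\ Z\oplus y\big).$$

There are countably many sequences to add and pairs to treat. Perform all these steps in some order. By compactness, some $\tau$ lies in all the resulting sets. The steps of the first kind give $\mathcal I\subseteq\mathcal L(\tau)$.

Conversely, let $x\in\mathcal L(\tau)$ and $m=\inf_n\rho_\tau(x_{1:n})>0$. Choose a rational $q\in(m/2,m]$ and a prefix $s$ of $x$ with $\rho_\tau(s)<2q$. When $(s,q)$ was treated, $\tau$ witnessed that $x\in E$. That step therefore chose some $y\in\mathcal I$ extending $s$, and $\rho_\tau(y_{1:n})\ge q$ for all $n$. If $y\ne x$, then $s$ has two incomparable extensions of mass at least $q$, so $\rho_\tau(s)\ge2q$. This contradicts the choice of $s$. Hence $x=y\in\mathcal I$. ∎

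### A.7 Proof of Theorem 5.2

Let $X$ compute $\pi$, and write $\rho=\rho_\tau$. By Theorems 3.4 and 3.5, it suffices to show that $X$ computes every $x\in\mathcal L(\tau)$.

Fix distinct actions $a^0,a^1$, and percepts $e^0,e^1$ with rewards 0 and 1. Let $\mu$ be the following measure on histories. Actions are uniformly random. The percept at time $t$ is $e^1$ if the action is $a^{x_t}$, and $e^0$ otherwise. The binary encoding of $\mu$ is computable from $x$, so $\rho$ dominates $\mu$ by Corollary 3.6.

Apply (1) to the sequence of actions and percepts, treating the missing mass of $\rho$ as an extra symbol. By Pinsker's inequality, the $\mu$-expected $\ell^1$ distance between the next-symbol conditionals of $\rho$ and $\mu$ tends to 0.

Let $h$ be a $\mu$-possible history of $t-1$ turns. Let $d_m(h)$ be the largest such distance over the $\mu$-possible extensions of $h$ by fewer than $2m$ symbols. Each of these extensions has conditional probability at least $|\mathcal A|^{-m}$. Hence $\mathbb E_\mu d_m(h)\to0$ as $t\to\infty$, for every fixed $m$.

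Unroll the recursion for the values through $m$ turns. Each average over a percept or an action adds at most $d_m(h)$ to the difference between the $\rho$-value and the $\mu$-value. Taking a maximum adds nothing, and the remainder contributes at most $\gamma^m$. Thus, for all $k$ and $a$,

$$|Q^k_\rho(h,a)-Q^k_\mu(h,a)|\le2m\,d_m(h)+\gamma^m .$$

Under $\mu$, the continuation value does not depend on the current action. So $Q^k_\mu(h,a^{x_t})$ exceeds the value of every other action by exactly $1-\gamma$.

Choose $m$ with $2\gamma^m+\limsup_t\delta_t<1-\gamma$. With $\mu$-probability tending to 1, $a^{x_t}$ is then the only action that the planner may take. Consequently, the numbers $p_t=\mathbb E_\mu\,\pi(a^1\mid h)$ satisfy $p_t-x_t\to0$.

Each $p_t$ is a finite average, computable from $X$ and $x_{<t}$. After hard-coding a finite prefix, $X$ therefore computes $x$ one bit at a time. ∎

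### A.8 Proof of Proposition 5.3

We may assume that $\varepsilon\le\frac14$ is rational. Let $\mathcal K$ be the set of $m\in[0,1]^{\mathcal B^*}$ with $m_\Lambda=\frac12$. Let $\mu_m$ be the measure with $\mu_m(1\mid h)=m_h$. Fix a computable bijection $h\mapsto p_h$ from $\mathcal B^*$ to the rationals in $(\frac12-\frac\varepsilon2,\frac12+\frac\varepsilon2)$.

Define $\tau_m\langle1,p_h,\Lambda\rangle=m_h$. On all other queries, put

$$\tau_m\langle b,p,h\rangle=\min\Big\{1,\ \max\Big\{0,\ \tfrac12+\frac{\mu_m(b\mid h)-p}{\varepsilon}\Big\}\Big\}.$$

The map $m\mapsto\tau_m$ is computable. Let $M_0$ be the restricted machine that, having printed $h$, prints the answer to $\langle1,p_h,\Lambda\rangle$. With oracle $\tau_m$, its output distribution is $\mu_m$.

Take any computable prior $v$, and put $R_m=\sum_Mv_M\lambda_M^{\tau_m}$. Map $m$ to the point of $\mathcal K$ whose coordinate at each nonempty $h$ is

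$$R_m(h1)\big/\big(R_m(h0)+R_m(h1)\big).$$

This map is continuous by Lemma 2.6, so the Schauder–Tychonoff theorem gives a fixed point. At a fixed point, induction on $|h|$ gives $R_m(h)\le2\mu_m(h)$.

The set $\{m\in\mathcal K:R_m\le2\mu_m\}$ is therefore nonempty. It is $\Pi^0_1$ without any oracle, since $R_m$ is lower semicomputable from $m$. Hence it has a limit computable member $m$, and $\tau_m$ is limit computable too.

Let $\eta=\varepsilon/8$ and $w_M=(1-\eta)\mathbf 1[M=M_0]+\eta v_M$. The mixture for $w$ and $\tau_m$ is $\rho=(1-\eta)\mu_m+\eta R_m$. It lies between $(1-\eta)\mu_m$ and $(1+\eta)\mu_m$, so

$$|\rho(b\mid h)-\mu_m(b\mid h)|\le\frac{2\eta}{1-\eta}\le\frac\varepsilon2 .$$

For the queries $\langle1,p_h,\Lambda\rangle$ we have $|\rho(1\mid\Lambda)-p_h|<\varepsilon$, so Definition 2.2 imposes no constraint. For every other query, $\rho(b\mid h)>p+\varepsilon$ forces the value 1, and $\rho(b\mid h)<p-\varepsilon$ forces the value 0. Thus $\tau_m$ is an $\varepsilon$-RUI oracle for $w$. ∎
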